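\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\m}[1]{\boldsymbol{#1}}
\newcommand{\FG}{\m{F}_{\mathrm{G}}}
\newcommand{\FC}{\m{F}_{\mathrm{C}}}
\newcommand{\TG}{\m{\Theta}^{\mathrm{G}}}
\newcommand{\TC}{\m{\Theta}^{\mathrm{C}}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{Sharp Limits on the Coherence Gain in Cram\'{e}r--Rao Bounds for Uniform Linear Arrays: A Factor of Three at the Critical Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In direction-of-arrival (DOA) estimation under multipath, knowing the rank of the source matrix does not lower the deterministic Cram\'{e}r--Rao bound (CRB) for the frequencies, while knowing a nontrivial coherence structure generically does. This paper studies how large that gain can be for a uniform linear array with $N$ sensors. We first prove that if the frequencies are separated by at least $2/(N+1)$, the gain is at most $3$, whatever the number of paths, their grouping and their waveforms. At separation $2/(N+4)$ it is already unbounded, for every $N\geq7$. We then determine the exact limit at separation $\alpha/(N+1)$ for every integer $\alpha\geq2$. The supremum of the gain over array sizes, sources and linear combinations of the frequencies is $1+6\alpha/[(\alpha^2-1)(\alpha+\sqrt{\alpha^2-4})]$. It is approached by two coherent groups placed on a logarithmically perturbed lattice. For individual frequencies and for the trace, the supremum is $1+\alpha^{-2}+O(\alpha^{-3})$. The upper limit for linear combinations also holds for known waveforms with unknown complex gains, and for the stochastic coherence model.
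\end{abstract}

\section{Introduction}
Direction-of-arrival (DOA) estimation seeks the directions of several wavefronts from the output of a sensor array, and its accuracy is commonly measured against the Cram\'{e}r--Rao bound (CRB) \cite{SN89,SN90}. Under multipath propagation the wavefronts form groups, and all members of a group carry the same waveform up to a complex factor. An estimator may ignore this fact, use only the rank of the source matrix, or use the grouping itself. The resulting bounds are called CRB-G, CRB-LR and CRB-C.

For stochastic sources, rank information does not change the DOA bound \cite{SOVM96}. Improvements from the grouping were observed numerically in \cite{Choi00,Xie17}. Zheng and Yang \cite{ZY26} recently proved both statements for deterministic sources. They showed that CRB-LR equals CRB-G, and that CRB-C has a strictly smaller trace for generic parameters if there are at least two groups and some group has several paths. Their argument shows that an analytic function is not identically zero, so it does not measure the improvement. That size decides whether a structured estimator is worth its cost.

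The closest quantitative results concern the conditioning of the Fisher information matrix (FIM) of a uniform linear array (ULA) with $N$ sensors and frequency separation $\Delta$. Following the use of Beurling--Selberg functions \cite{Vaaler85} for Vandermonde matrices \cite{Moitra15}, Ferreira Da Costa and Mitra \cite{FM22} proved that the single-snapshot FIM is well conditioned for $N\Delta>3.54$. Hockmann \cite{Hockmann23} extended this to $N\Delta>2$, and weighted multivariate versions are studied in \cite{GFL26}. Such eigenvalue estimates give some finite limit on the coherence gain when $N\Delta$ exceeds $2$ by a fixed margin. They do not identify the best limit, and the limit they give diverges as $N\Delta$ decreases to $2$.

\begin{table*}[t]
\centering
\caption{Comparison with related works.}
\label{tab:related}
\footnotesize
\begin{tabular}{ccc}
\toprule
Work & Setting & Conclusion on the gain of CRB-C over CRB-G\\
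\midrule
\cite{Choi00,Xie17} & Examples & Larger than $1$ (numerical)\\
\cite{ZY26} & Nontrivial grouping, generic parameters & Larger than $1$\\
Implied by \cite{FM22,Hockmann23} & ULA, $N\Delta>2$ & Finite, with a limit that diverges as $N\Delta\downarrow2$\\
This paper & ULA, $(N+1)\Delta\geq\alpha$, integer $\alpha\geq2$ & Supremum equal to $\Gamma(\alpha)$ in \eqref{eq:Gamma}, with $\Gamma(2)=3$\\
This paper & ULA, $(N+4)\Delta\geq2$, any fixed $N\geq7$ & Supremum infinite\\
\bottomrule
\end{tabular}
\end{table*}

In this paper we bound CRB-C from below by a multiple of CRB-G for ULAs, and we construct examples showing that the multiple cannot be improved. The contributions are the following.
\begin{itemize}
\item For $\alpha=2$ or $\alpha\geq5/2$, and $\Delta\geq\alpha/(N+1)$, we prove that the coherence structure lowers the CRB of any linear combination of the frequencies by at most the factor
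\begin{equation}\label{eq:Gamma}
\Gamma(\alpha)=1+\frac{6\alpha}{(\alpha^2-1)\big(\alpha+\sqrt{\alpha^2-4}\big)}.
\end{equation}
\item We prove that $\Gamma(\alpha)$ is optimal for every integer $\alpha\geq2$. Two groups with orthogonal waveforms suffice.
\item We locate the transition to within three sensors. For each $N\geq7$, the gain is at most $3$ at separation $2/(N+1)$ and is unbounded at separation $2/(N+4)$.
\item We show that, for integer $\alpha$, the largest gain for an individual frequency or for the trace is $1+\alpha^{-2}+O(\alpha^{-3})$, whereas $\Gamma(\alpha)=1+3\alpha^{-2}+O(\alpha^{-4})$. The study of individual frequencies was proposed in \cite{ZY26}.
\end{itemize}
Thus the strict inequality of \cite{ZY26} is worth at most a factor of three (about $4.8$ dB) unless two paths are closer than the null-to-null beamwidth $2/N$. Table~\ref{tab:related} places these results among the earlier ones.

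Section~\ref{sec:model} sets up the models. Section~\ref{sec:main} states and proves the main results. Section~\ref{sec:ext} treats other side information and stochastic sources, and Section~\ref{sec:num} evaluates the constants.

We write $\col(\m{X})$ for the column space of $\m{X}$, $\m{\Pi}_{\m{X}}$ for the orthogonal projector onto it, and $\m{\Pi}^{\perp}_{\m{X}}=\m{I}-\m{\Pi}_{\m{X}}$. The distance from a vector to a subspace is $\dist(\cdot,\cdot)$, and $\succeq$ is the positive semidefinite order. Inner products are linear in the first argument. The Fourier transform is $\widehat{M}(\xi)=\int M(t)e^{-i2\pi\xi t}dt$.

\section{Signal Model and Preparations}\label{sec:model}
\subsection{Signal Model}
A ULA receives $K\geq2$ paths in $D$ groups of sizes $P_1,\dots,P_D$. Its $L$ snapshots are
\begin{equation}
\m{Y}=\m{A}\m{S}+\m{E},\qquad \m{S}=\m{\Psi}\m{C},
\end{equation}
where $\m{E}$ has independent circular Gaussian entries of variance $\sigma$. The matrix $\m{\Psi}=\mathrm{blkdiag}(\m{\rho}_1,\dots,\m{\rho}_D)$ contains the nonzero fading coefficients $\rho_1,\dots,\rho_K$. The rows of $\m{C}\in\mathbb{C}^{D\times L}$ are nonzero and pairwise nonproportional. The steering matrix is $\m{A}=[\m{a}(f_1),\dots,\m{a}(f_K)]$, with
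\begin{equation}
\m{a}(f)=\big[e^{i2\pi ft_n}\big]_{n=1}^{N},\qquad t_n=n-\tfrac{N+1}{2}.
\end{equation}
We refer phases to the array center, whereas \cite{ZY26} uses the first sensor. The difference is absorbed by the unknown fading coefficients, or by the rows of $\m{S}$, so the three frequency CRBs are unchanged.

With $\m{T}=\diag(t_1,\dots,t_N)$, the matrix of steering vector derivatives is $\m{B}=i2\pi\m{T}\m{A}$. The separation is
\[
\Delta=\min_{j\neq k}\min_{l\in\mathbb{Z}}|f_j-f_k-l|\leq\tfrac12 .
\]

\subsection{Models and the Coherence Gain}
Suppose that $\m{S}$ is restricted to a manifold with tangent space $\mathcal{T}$. Let $\m{F}$ be the Schur complement of the nuisance block in the FIM, so that the frequency CRB is $\m{F}^{-1}$. For $\m{x}\in\mathbb{R}^K$,
\begin{equation}\label{eq:var}
\m{x}^T\m{F}\m{x}=\frac{2}{\sigma}\min_{\m{Z}\in\mathcal{T}}\|\m{B}\diag(\m{x})\m{S}+\m{A}\m{Z}\|_F^2 .
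\end{equation}
The general model has $\mathcal{T}=\mathbb{C}^{K\times L}$ and gives $\FG$. The low-rank model gives the same matrix \cite{ZY26}. The coherence model has
\[
\mathcal{T}=\{\diag(\m{z})\m{S}+\m{\Psi}\m{\Xi}:\m{z}\in\mathbb{C}^K,\ \m{\Xi}\in\mathbb{C}^{D\times L}\}
\]
and gives $\FC$. We write $\m{F}_0$ for the case $\mathcal{T}=\{\m{0}\}$. Then $\FG\preceq\FC\preceq\m{F}_0$.

As in \cite{ZY26}, the FIM of the general model is assumed to be positive definite. Equivalently, $\m{A}$ has full column rank and $\FG\succ\m{0}$. All the examples in our theorems meet this assumption. Put $\TG=\FG^{-1}$ and $\TC=\FC^{-1}$. The \emph{coherence gain} is
\begin{equation}\label{eq:gain}
\gamma=\max_{\m{w}\neq\m{0}}\frac{\m{w}^T\TG\m{w}}{\m{w}^T\TC\m{w}}
=\max_{\m{x}\neq\m{0}}\frac{\m{x}^T\FC\m{x}}{\m{x}^T\FG\m{x}}.
\end{equation}
It is an upper bound for $\tr\TG/\tr\TC$ and for each ratio $\Theta^{\mathrm{G}}_{kk}/\Theta^{\mathrm{C}}_{kk}$.

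Our examples use $\m{C}=\m{I}_D$. Let $\m{A}_d$ and $\m{x}_d$ be the parts of $\m{A}$ and $\m{x}$ that belong to group $d$, and let $\m{q}_d=\m{A}_d\diag(\m{\rho}_d)\m{x}_d$. The columns in \eqref{eq:var} then decouple. Both matrices are block diagonal, and
\begin{equation}\label{eq:blocks}
\begin{aligned}
\m{x}^T\FG\m{x}&=\frac{8\pi^2}{\sigma}\sum_d\dist^2\big(\m{T}\m{q}_d,\col(\m{A})\big),\\
\m{x}^T\FC\m{x}&=\frac{8\pi^2}{\sigma}\sum_d\dist^2\big(\m{T}\m{q}_d,\col[\m{A}_d,\m{A}\m{\Psi}]\big).
\end{aligned}
\end{equation}

\subsection{Prior Art: Exponential Sums}
We use three classical facts.

First, the Hilbert inequalities of Montgomery and Vaughan \cite{MV74} give, for any set $\mathcal{I}$ of consecutive sensors,
\begin{equation}\label{eq:MV}
\Big|\sum_{n\in\mathcal{I}}|(\m{A}\m{c})_n|^2-|\mathcal{I}|\,\|\m{c}\|^2\Big|\leq\Delta^{-1}\|\m{c}\|^2 .
\end{equation}
For real $\lambda_k$ at mutual distance at least $1$, they give
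\begin{equation}\label{eq:MVc}
\int_{-\alpha/2}^{\alpha/2}\Big|\sum_kc_ke^{i2\pi\lambda_kt}\Big|^2dt\geq(\alpha-1)\|\m{c}\|^2 .
\end{equation}

Second, let the frequencies be distinct and let $\m{A}'$ consist of $K'$ columns of $\m{A}$. By Hermite interpolation, $[\m{A},\m{T}\m{A}']$ has full column rank whenever $K+K'\leq N$.

Third, let $\mathcal{B}$ be the class of entire functions of exponential type at most $2\pi$ that are $O(t^{-2})$ as $t\to\pm\infty$. For $M\in\mathcal{B}$, the transform $\widehat{M}$ is continuous and vanishes for $|\xi|\geq1$ by the Paley--Wiener theorem, and Poisson summation applies. In particular, $\int M=\sum_{n\in\mathbb{Z}}M(n)$.

\section{Sharp Relationships Between the CRBs}\label{sec:main}
\subsection{Main Results}
The lower bound rests on the angle between $\col(\m{A})$ and $\col(\m{B})$.

\begin{proposition}\label{prop:angle}
Let $\alpha=2$ or $\alpha\geq5/2$, and let $\Delta\geq\alpha/(N+1)$. For all $\m{p},\m{q}\in\col(\m{A})$,
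\begin{equation}\label{eq:angle}
\|\m{T}\m{q}\|^2\leq\Gamma(\alpha)\,\|\m{p}+\m{T}\m{q}\|^2 .
\end{equation}
\end{proposition}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\alpha=2$ or $\alpha\geq5/2$, and let $\Delta\geq\alpha/(N+1)$. For every grouping and all $\m{\Psi}$ and $\m{C}$,
\begin{equation}
\TG\succeq\TC\succeq\TG/\Gamma(\alpha).
\end{equation}
In particular, $\gamma\leq3$ whenever $\Delta\geq2/(N+1)$.
\end{theorem}

\begin{theorem}[Sharpness of the Constant]\label{thm:sharp}
Let $\alpha\geq2$ be an integer and let $\epsilon>0$. For every sufficiently large $N$ there is a configuration with $\Delta\geq\alpha/N$, $\m{C}=\m{I}_2$ and fading coefficients $\pm1$ for which $\gamma>\Gamma(\alpha)-\epsilon$.
\end{theorem}

\begin{theorem}[Sharpness of the Separation]\label{thm:threshold}
Let $N\geq7$ and $K=\lceil(N+3)/2\rceil$. Any $K$ distinct frequencies can be split into two groups so that, with $\m{C}=\m{I}_2$, the ratio $\tr\TG/\tr\TC$ is unbounded over the unit-modulus fading coefficients for which $\FG\succ\m{0}$. This applies to equispaced frequencies, for which $\Delta=1/K\geq2/(N+4)$.
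\end{theorem}

\begin{theorem}[Individual Frequencies]\label{thm:indiv}
There is an absolute constant $c_0$ such that, if $\alpha\geq2$ and $\Delta\geq\alpha/(N+1)$, then
\begin{equation}\label{eq:indiv}
\Theta^{\mathrm{G}}_{kk}\leq(1+\alpha^{-2}+c_0\alpha^{-3})\,\Theta^{\mathrm{C}}_{kk}\quad\text{for all }k.
\end{equation}
Conversely, for each integer $\alpha\geq2$ and each $\epsilon>0$, some configuration with $\Delta=\alpha/N$ has $\tr\TG/\tr\TC>\alpha^2/(\alpha^2-1)-\epsilon$.
\end{theorem}

In the proofs we write $h=\alpha/2$, $u=1-1/\Gamma(\alpha)$ and $m_\pm=(\alpha\pm1)\sqrt{\alpha\pm2}$. From \eqref{eq:Gamma},
\begin{equation}\label{eq:u}
\frac6u=\alpha^2+5+(\alpha^2-1)\sqrt{1-\frac{4}{\alpha^2}}=\frac{(m_++m_-)^2}{2\alpha}.
\end{equation}

\subsection{Proof of Proposition \ref{prop:angle} and Theorem \ref{thm:lower}}
For scalars $p,q$ and real $t$, the expression $|p+tq|^2-(1-u)|tq|^2$ is the Hermitian form of
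\[
\m{W}(t)=\begin{bmatrix}1&t\\ t&ut^2\end{bmatrix}.
\]
This matrix is indefinite for every $t\neq0$. We follow Selberg's method of bandlimited minorants \cite{Vaaler85}, but we minorize the whole matrix in the semidefinite order.

\begin{lemma}\label{lem:minorant}
Let $\alpha=2$ or $\alpha\geq5/2$. There is a real symmetric $2\times2$ matrix function $\m{M}$ with entries in $\mathcal{B}$ such that $\int\m{M}=\m{0}$ and
\[
\m{M}(t)\preceq\m{W}(t)\ \text{ for }|t|<h,\qquad\m{M}(t)\preceq\m{0}\ \text{ for }|t|\geq h .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:minorant}.
\end{proof}

Put $\delta=\alpha/(N+1)$ and define $t_n=n-(N+1)/2$ for all $n\in\mathbb{Z}$. Then $|\delta t_n|<h$ exactly when $1\leq n\leq N$. Poisson summation gives
\begin{equation}\label{eq:poisson}
\sum_{n\in\mathbb{Z}}\m{M}(\delta t_n)e^{i2\pi ft_n}
=\frac1\delta\sum_{l\in\mathbb{Z}}(-1)^{l(N+1)}\widehat{\m{M}}\Big(\frac{l-f}{\delta}\Big).
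\end{equation}
Now $\widehat{\m{M}}$ vanishes at $0$ and outside $(-1,1)$, and $\delta\leq\Delta\leq1/2$. Hence \eqref{eq:poisson} is zero for every $f=f_j-f_k$, including $j=k$.

Write $\m{p}=\m{A}\m{c}$ and $\m{q}=\m{A}\m{c}'$, and set
\[
\m{v}_n=\sum_k[c_k,\ c'_k/\delta]^Te^{i2\pi f_kt_n},\qquad n\in\mathbb{Z}.
\]
By Lemma~\ref{lem:minorant} and the vanishing of \eqref{eq:poisson},
\begin{align*}
\|\m{p}+\m{T}\m{q}\|^2-(1-u)\|\m{T}\m{q}\|^2
&=\sum_{n=1}^N\m{v}_n^H\m{W}(\delta t_n)\m{v}_n\\
&\geq\sum_{n\in\mathbb{Z}}\m{v}_n^H\m{M}(\delta t_n)\m{v}_n=0 .
\end{align*}
This proves Proposition~\ref{prop:angle}. Applying it to each column in \eqref{eq:var} gives
\begin{equation}\label{eq:chain}
\FG\preceq\FC\preceq\m{F}_0\preceq\Gamma(\alpha)\FG .
\end{equation}
Theorem~\ref{thm:lower} follows by inversion.

\subsection{Proof of Theorem \ref{thm:sharp}}
We first work with a continuous aperture, that is, in $L^2(-h,h)$, and sample it at the end. The frequencies are a lattice with a slowly varying offset $\theta$. Their Gram matrices are governed by the operators $\mathcal{C}_\theta$ and $\mathcal{S}_\theta$ with principal-value kernels
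\[
\frac{\cos(\theta(x)-\theta(x'))}{\pi(x-x')}\quad\text{and}\quad\frac{\sin(\theta(x)-\theta(x'))}{\pi(x-x')}.
\]
The next lemma comes from an offset proportional to $\log|x|$.

\begin{lemma}\label{lem:log}
Let $|\vartheta|<1$ and $\eta>0$. There exist an integer $R$, a nondecreasing step function $\theta$ on $[-R,R)$ with finitely many steps, and real smooth functions $y_+,y_-$ of unit norm with the following properties. They are compactly supported in $(0,R)$ and $(-R,0)$, respectively, and vanish near the jumps of $\theta$. In $L^2(-R,R)$,
\begin{equation}\label{eq:eig}
\|\mathcal{S}_\theta y_\pm\mp\vartheta y_\pm\|<\eta,\qquad
\big\|\mathcal{C}_\theta y_--\sqrt{1-\vartheta^2}\,y_+\big\|<\eta .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:log}.
\end{proof}

For a large integer $m$ and $-mR\leq k<mR$, define
\begin{equation}\label{eq:nodes}
\lambda_k=k+\frac{\theta(k/m)}{\pi\alpha},\qquad e_k(t)=(-1)^{\alpha k}e^{i2\pi\lambda_kt}.
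\end{equation}
Since $\theta$ is nondecreasing, $\lambda_{k+1}-\lambda_k\geq1$.

\begin{lemma}\label{lem:gram}
Let $\alpha$ be a positive integer, let $y\in\{y_+,y_-\}$, and put $\psi_y=\sum_ky(k/m)e_k$. As $m\to\infty$, uniformly in $j$,
\begin{align*}
\langle\psi_y,e_j\rangle&=(\alpha y+\mathcal{S}_\theta y)(j/m)+o(1),\\
\langle t\psi_y,e_j\rangle&=ih\,(\mathcal{C}_\theta y)(j/m)+o(1),\\
\langle t^2\psi_y,e_j\rangle&=\Big(\tfrac{\alpha(\alpha^2+2)}{12}y+h^2\mathcal{S}_\theta y\Big)(j/m)+o(1),
\end{align*}
where the inner products are those of $L^2(-h,h)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:gram}.
\end{proof}

Let $p=m^{-1/2}\psi_{y_+}$, $q=m^{-1/2}\psi_{y_-}$ and $\beta_j=\langle tq,e_j\rangle$. The functions on the right in Lemma~\ref{lem:gram} are bounded and piecewise continuous, so sums over $j$ are Riemann sums. Letting first $m\to\infty$ and then $\eta\to0$, we obtain from \eqref{eq:eig}
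\begin{equation}\label{eq:limits}
\begin{gathered}
\|p\|^2\to\alpha+\vartheta,\qquad\|tq\|^2\to\tfrac{\alpha}{12}(\alpha^2+2-3\alpha\vartheta)>0,\\
|\langle tq,p\rangle|^2\to h^2(1-\vartheta^2),\\
\sum_{j<0}|\beta_j|^2\to0,\qquad\sum_{j\geq0}|\beta_j|^2\to h^2(1-\vartheta^2).
\end{gathered}
\end{equation}

The indices $k<0$ form the first group and the indices $k\geq0$ the second. Averaging over all choices of signs shows that there are $\xi_j=\pm1$ with $|\sum_{j\geq0}\xi_j\beta_j|^2\leq\sum_{j\geq0}|\beta_j|^2$. Let $\mathcal{V}$ be the span of all $e_j$. Let $\mathcal{U}$ be the span of $\{e_j\}_{j<0}$ and $g=(mR)^{-1/2}\sum_{j\geq0}\xi_je_j$.

By \eqref{eq:MVc}, a unit vector $\sum_{j<0}c_je_j+cg$ of $\mathcal{U}$ satisfies $\sum_{j<0}|c_j|^2+|c|^2\leq1$. By the Cauchy--Schwarz inequality, the projection of $tq$ onto $\mathcal{U}$ therefore has squared norm at most
\[
\sum_{j<0}|\beta_j|^2+\frac{1}{mR}\sum_{j\geq0}|\beta_j|^2\to0 .
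\]
Since $p\in\mathcal{V}$, the projection of $tq$ onto $\mathcal{V}$ has squared norm at least $|\langle tq,p\rangle|^2/\|p\|^2$. Thus
\begin{equation}\label{eq:ratio}
\frac{\dist^2(tq,\mathcal{V})}{\dist^2(tq,\mathcal{U})}\leq1-u_\vartheta+o(1),
\end{equation}
where
\[
u_\vartheta=\frac{3\alpha(1-\vartheta^2)}{(\alpha+\vartheta)(\alpha^2+2-3\alpha\vartheta)}.
\]
In terms of $z=(1+\vartheta)/(1-\vartheta)\in(0,\infty)$,
\[
\frac{12\alpha}{u_\vartheta}=m_+^2+m_-^2+(\alpha^2-1)\Big[(\alpha-2)z+\frac{\alpha+2}{z}\Big].
\]
The infimum of the right side is $(m_++m_-)^2$. By \eqref{eq:u}, $\sup_\vartheta u_\vartheta=u$. We may therefore fix $\vartheta$, $\eta$ and $m$ so that the reciprocal of the left side of \eqref{eq:ratio} exceeds $\Gamma(\alpha)-\epsilon$.

It remains to sample the aperture. Take $f_k=\alpha\lambda_k/N$ and $\m{C}=\m{I}_2$. Take $\rho_k=(-1)^{\alpha k}$ for $k<0$ and $\rho_k=(-1)^{\alpha k}\xi_k$ for $k\geq0$. For large $N$ we have $\Delta\geq\alpha/N$ and $N\geq2K$. Then $[\m{A},\m{T}\m{A}]$ has full column rank, so $\FG\succ\m{0}$.

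The points $\alpha t_n/N$ are the midpoints of $N$ equal cells of $(-h,h)$. Hence the normalized inner products of the sampled functions converge to those in $L^2(-h,h)$. The $e_j$ are linearly independent, so the distances converge as well. With $x_k=y_-(k/m)$, \eqref{eq:blocks} shows that $\m{x}^T\FG\m{x}/\m{x}^T\FC\m{x}$ tends to the left side of \eqref{eq:ratio} as $N\to\infty$. By \eqref{eq:gain}, the proof is complete.

\subsection{Proof of Theorem \ref{thm:threshold}}
Let $\mu=N-K\geq2$. Take groups of sizes $P_1=\mu+1$ and $P_2=2K-N-1\in\{2,3\}$. Note that $P_2\leq\mu+1$ and $2P_1<N$.

The vectors $\m{v}_k=\m{\Pi}_{\m{A}}^\perp\m{T}\m{a}(f_k)$ lie in a space of dimension $\mu$, and any $\mu$ of them are independent by Hermite interpolation. Those of the first group therefore satisfy a relation $\sum_kc_k\m{v}_k=\m{0}$ that is unique up to scale and has no zero coefficient. Thus
\begin{equation}\label{eq:relation}
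\m{T}\m{A}_1\m{c}=\m{A}_1\m{p}_1+\m{A}_2\m{p}_2
\end{equation}
for some $\m{p}_1,\m{p}_2$. Here $\m{p}_2\neq\m{0}$, because $[\m{A}_1,\m{T}\m{A}_1]$ has full column rank.

By \eqref{eq:blocks}, the first block of $\FG$ is singular exactly when the numbers $c_k/\rho_k$ are real multiples of one another. The second block is nonsingular if $P_2\leq\mu$, and obeys a criterion of the same kind if $P_2=\mu+1$. Since $P_2\geq2$, we can fix $\m{\rho}_2$ with unit-modulus entries so that the second block is nonsingular and $\m{\rho}_2$ is not proportional to $\m{p}_2$.

In the first group put $\rho_k=c_k/|c_k|$, and multiply one of these coefficients by $e^{i\eta}$. Then $\FG\succ\m{0}$ for $0<\eta<\pi$. At $\eta=0$, the kernel of $\FG$ is spanned by the vector $\m{x}$ that equals $|c_k|$ on the first group and zero on the second.

By \eqref{eq:relation} and the choice of $\m{\rho}_2$, the vector $\m{T}\m{A}_1\m{c}$ is not in $\col[\m{A}_1,\m{A}\m{\Psi}]$. Hence $\m{x}^T\FC\m{x}>0$ at $\eta=0$. Together with $\FC\succeq\FG$, this gives $\FC\succ\m{0}$ at $\eta=0$.

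The subspaces in \eqref{eq:blocks} have constant dimension, so both matrices are continuous in $\eta$. As $\eta\downarrow0$, the matrix $\TC$ stays bounded, while $\tr\TG\geq\|\m{x}\|^2/\m{x}^T\FG\m{x}\to\infty$.

\subsection{Proof of Theorem \ref{thm:indiv}}
Since $\gamma\leq3$, it suffices to prove \eqref{eq:indiv} for $\alpha$ above an absolute constant. Below, matrix error terms refer to the spectral norm and all implied constants are absolute. Note that $N+1\geq2\alpha$.

Let $\nu=\sum_nt_n^2=N(N^2-1)/12$. We apply to $\FG$, $\FC$ and $\m{F}_0$ the same diagonal congruence, chosen so that $\m{F}_0$ has unit diagonal. This does not change the ratio in \eqref{eq:indiv}. Inserting $t_n^2=t_N^2-\int_0^{t_N}2s\,\mathbf{1}_{\{|t_n|<s\}}ds$ and using \eqref{eq:MV}, we get
\[
\big|\|\m{T}\m{A}\m{c}\|^2-\nu\|\m{c}\|^2\big|\leq\frac{2t_N^2}{\Delta}\|\m{c}\|^2\leq\frac{6\nu}{\alpha}\|\m{c}\|^2 .
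\]
Hence $\m{F}_0=\m{I}+O(\alpha^{-1})$. By \eqref{eq:chain}, $\m{Q}=\m{F}_0-\FG$ is $O(\alpha^{-2})$. Therefore
\begin{equation}\label{eq:resolvent}
\FG^{-1}-\FC^{-1}\preceq\FG^{-1}\m{Q}\m{F}_0^{-1}=\m{Q}+O(\alpha^{-3}).
\end{equation}

We next bound $Q_{kk}=\|\m{\Pi}_{\m{A}}\m{T}\m{a}(f_k)\|^2/\nu$. For $f=f_j-f_k$ with $j\neq k$, we have $N|\sin\pi f|\geq2N\Delta\geq\alpha$. Differentiating $\sin(\pi Nf)/\sin(\pi f)$ thus gives
\[
|\m{a}^H(f_j)\m{T}\m{a}(f_k)|\leq\frac{N(1+\alpha^{-1})}{2|\sin\pi f|}.
\]
For $j=k$ the inner product is zero. The expansion $\pi^2/\sin^2\pi f=\sum_{l\in\mathbb{Z}}(f+l)^{-2}$ and the separation give $\sum_{j\neq k}\sin^{-2}\pi(f_j-f_k)\leq1/(3\Delta^2)$. Also $\m{A}^H\m{A}\succeq(N-\Delta^{-1})\m{I}$ by \eqref{eq:MV}. Consequently,
\[
Q_{kk}\leq\frac{N^2(1+\alpha^{-1})^2}{12\Delta^2(N-\Delta^{-1})\nu}\leq\alpha^{-2}+O(\alpha^{-3}).
\]
Since $(\FC^{-1})_{kk}\geq(\m{F}_0^{-1})_{kk}\geq1$, \eqref{eq:resolvent} yields \eqref{eq:indiv}.

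For the converse, take $K=DP$, $N=\alpha K$, $f_k=k/K$, $\rho_k=1$ and $\m{C}=\m{I}_D$. The groups are the residue classes of $k$ modulo $D$. Then $\col(\m{A})$ is the space of $K$-periodic vectors, and $\col(\m{A}_d)$ is a modulation of the space of $P$-periodic vectors. Projecting onto periodic vectors averages over each residue class of sensors. For $\m{q}\in\col(\m{A}_d)$ this gives
\begin{align*}
\dist^2(\m{T}\m{q},\col(\m{A}))&=(N^2-K^2)\|\m{q}\|^2/12,\\
\dist^2(\m{T}\m{q},\col(\m{A}_d))&=(N^2-P^2)\|\m{q}\|^2/12 .
\end{align*}
Moreover, $\|\m{q}_d\|^2=N\|\m{x}_d\|^2$. By \eqref{eq:blocks}, $\FG=b(N^2-K^2)\m{I}$ for some $b>0$, and each block of $\FC$ differs from $b(N^2-P^2)\m{I}_P$ by a matrix of rank at most $2D$. Using $\FC\succeq\FG$ for the exceptional eigenvalues, we find
\[
\frac{\tr\TC}{\tr\TG}\leq\frac{1-\alpha^{-2}}{1-(\alpha D)^{-2}}+\frac{2D}{P}.
\]
Taking $P=D^2$ and $D\to\infty$ completes the proof.

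\section{Extensions}\label{sec:ext}
Proposition~\ref{prop:angle} does not involve the sources, so it also limits the gain in other models.

\subsection{Other Side Information}
Every tangent space in \eqref{eq:var} gives $\m{F}\preceq\m{F}_0$. Hence \eqref{eq:chain} implies the following.

\begin{corollary}\label{cor:side}
Under the assumptions of Theorem~\ref{thm:lower}, with phases referred to the array center, any smooth constraint on $\m{S}$ gives a frequency CRB of at least $\TG/\Gamma(\alpha)$.
\end{corollary}

The phase reference is immaterial when each path keeps an unknown complex gain. Thus Corollary~\ref{cor:side} covers waveforms that are known up to such gains, as in \cite{LC93}. By Theorem~\ref{thm:sharp}, at integer $\alpha$ the largest gain available from the waveforms equals the largest gain available from the grouping alone.

\subsection{Stochastic Sources}
Let the snapshots be independent circular Gaussian vectors with covariance $\m{R}=\m{A}\m{P}\m{A}^H+\sigma\m{I}$. The general model treats the Hermitian matrix $\m{P}$ as unknown. The coherence model sets $\m{P}=\m{\Psi}\m{P}_c\m{\Psi}^H$, with $\m{\Psi}$ and $\m{P}_c\succ\m{0}$ unknown.

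\begin{corollary}
Let $\alpha=2$ or $\alpha\geq5/2$, let $\Delta\geq\alpha/(N+1)$, and suppose that the stochastic CRB-G is finite. Then the stochastic CRB-C is at least $1/\Gamma(\alpha)$ times the stochastic CRB-G in the semidefinite order.
\end{corollary}
\begin{proof}
Let $\m{U}=\m{P}\m{A}^H\m{R}^{-1}\m{A}\m{P}$. The inverse of the stochastic CRB-G has the quadratic form $(2L/\sigma)\|\m{\Pi}_{\m{A}}^\perp\m{B}\diag(\m{x})\m{U}^{1/2}\|_F^2$ \cite{SN90,SOVM96}. For the coherence model, the corresponding form is the minimum of $L\tr[(\m{R}^{-1}\dot{\m{R}})^2]$ over nuisance perturbations, where $\dot{\m{R}}$ is the change of $\m{R}$ when the frequencies move in the direction $\m{x}$.

Put $\m{G}=\m{A}\m{\Psi}$ and $\dot{\m{G}}=\m{B}\diag(\m{x})\m{\Psi}$. Keep $\m{\Psi}$ and $\sigma$ fixed, and perturb $\m{P}_c$ by $-(\m{X}+\m{X}^H)$, where $\m{X}=(\m{G}^H\m{G})^{-1}\m{G}^H\dot{\m{G}}\m{P}_c$. Then $\dot{\m{R}}=\m{\Xi}+\m{\Xi}^H$ with $\m{\Xi}=\m{\Pi}_{\m{G}}^\perp\dot{\m{G}}\m{P}_c\m{G}^H$. Since $\m{R}^{-1}\m{\Pi}_{\m{G}}^\perp=\sigma^{-1}\m{\Pi}_{\m{G}}^\perp$,
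\[
L\tr[(\m{R}^{-1}\dot{\m{R}})^2]=\frac{2L}{\sigma}\|\m{\Pi}_{\m{G}}^\perp\m{B}\diag(\m{x})\m{U}^{1/2}\|_F^2 .
\]
Drop the projector and apply Proposition~\ref{prop:angle} to each column.
\end{proof}

\section{Numerical Illustration}\label{sec:num}
Table~\ref{tab:values} evaluates the closed forms; no simulation is involved. Its third row is the value $1/(1-u_0)$ that the proof of Theorem~\ref{thm:sharp} gives for $\vartheta=0$, which corresponds to equispaced frequencies. The logarithmic offset matters most at the critical separation, where it raises this value from $2$ to $3$. The last row is the trace gain from Theorem~\ref{thm:indiv}.

\begin{table}[t]
\centering
\caption{Values of the constants.}
\label{tab:values}
\begin{tabular}{ccccc}
\toprule
$\alpha$&2&3&4&6\\
\midrule
$\Gamma(\alpha)$&3&1.430&1.214&1.088\\
$\Gamma(\alpha)$ in dB&4.77&1.55&0.84&0.37\\
$(\alpha^2+2)/(\alpha^2-1)$&2&1.375&1.200&1.086\\
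$\alpha^2/(\alpha^2-1)$&1.333&1.125&1.067&1.029\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
For ULAs with separation at least $\alpha/(N+1)$ and integer $\alpha\geq2$, the supremum of the coherence gain is exactly $\Gamma(\alpha)$. It equals $3$ at the critical separation and becomes infinite just below it. We have not determined the optimal constant for noninteger $\alpha$, and the constant for individual frequencies is known only up to $O(\alpha^{-3})$. These two questions remain open, as does the corresponding problem for planar arrays.

\appendices
\section{Proof of Lemma \ref{lem:minorant}}\label{app:minorant}
\subsection{The Case $\alpha=2$}
Here $h=1$ and $u=2/3$. Put $w=1-t^2$ and
\begin{gather*}
\phi(t)=\Big(\frac{\sin\pi t}{\pi tw}\Big)^2=\prod_{n\geq2}\Big(1-\frac{t^2}{n^2}\Big)^2,\\
\m{M}(t)=\phi(t)\begin{bmatrix}1-3t^2&tw\\ tw&t^2w/3\end{bmatrix}.
\end{gather*}
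The entries belong to $\mathcal{B}$. Since $\phi(0)=1$ and $\phi(\pm1)=1/4$, we have $\int\m{M}=\m{M}(-1)+\m{M}(0)+\m{M}(1)=\m{0}$.

For $|t|\geq1$, the diagonal entries are nonpositive and $\det\m{M}=-\frac23\phi^2t^2w\geq0$. Thus $\m{M}\preceq\m{0}$.

Now let $0<|t|<1$. The function $1/\phi$ is a power series in $t^2$ with nonnegative coefficients, and it equals $1$ at $t^2=0$ and $4$ at $t^2=1$. By convexity, $1\leq1/\phi\leq1+3t^2=4-3w$. The $(2,2)$ entry of $\m{W}-\m{M}$ is $t^2(2-\phi w)/3>0$, and
\[
\det(\m{W}-\m{M})=\frac{t^2}{3}\big[\phi(4-w-2\phi w)-1\big].
\]
The bracket is concave in $\phi$. At $\phi=1$ it equals $3-3w\geq0$. At $\phi=1/(4-3w)$ it is nonnegative because $4-w-2\phi w\geq4-3w$. Hence $\m{M}\preceq\m{W}$, and this extends to $t=0$ by continuity.

\subsection{The Case $\alpha\geq5/2$}
We correct $\m{W}$ separately at the two ends of the aperture. The scalar building blocks interpolate $x^j\sgn x$ at the integers, as in \cite{Vaaler85,Littmann06}.

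\emph{Step 1: Scalar functions.} Let $\kappa(x)=(\sin\pi x/\pi x)^2$. The function
\[
H(x)=\Big(\frac{\sin\pi x}{\pi}\Big)^2\Big[\sum_{n\neq0}\frac{\sgn n}{(x-n)^2}+\frac2x\Big]
\]
is entire of exponential type $2\pi$ \cite{Vaaler85}. The partial fraction expansion of $\pi^2/\sin^2\pi x$ gives $\sgn x-H(x)=\kappa(x)r(x)$, where $r$ is odd and, for $x>0$,
\[
r(x)=1-2x+2x^2\tau(x),\qquad\tau(x)=\sum_{n\geq1}(x+n)^{-2}.
\]
We claim that, for $x>0$,
\begin{equation}\label{eq:r}
\frac{1}{1+3x}\leq r(x)\leq\min\Big\{\frac{1}{1+2x},\frac1{3x}\Big\}.
\end{equation}
These inequalities are equivalent to $G_1\leq\tau\leq\min\{G_2,G_3\}$, where
\begin{gather*}
G_1=\frac{6x-1}{2x(3x+1)},\qquad G_2=\frac{2}{2x+1},\\
G_3=\frac1x-\frac{1}{2x^2}+\frac{1}{6x^3}.
\end{gather*}
Each $G_j$ tends to zero at infinity. For $j=1,2,3$, the quantity $(x+1)^2[G_j(x)-G_j(x+1)]-1$ equals, respectively,
\[
\frac{-2}{x(3x+1)(3x+4)},\quad\frac{1}{(2x+1)(2x+3)},\quad\frac{1}{6x^3(x+1)}.
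\]
Telescoping proves \eqref{eq:r}.

Define $r_0=r$, $r_1=xr$ and $r_2=x^2r-x/3$. By \eqref{eq:r} and parity, for all $x\neq0$,
\begin{equation}\label{eq:polytope}
|r_0|+2r_1\leq1,\qquad0\leq r_1\leq\tfrac13,\qquad|r_2|\leq\tfrac13r_1 .
\end{equation}
For any polynomial $w(x)=w_0+w_1x+w_2x^2$,
\begin{equation}\label{eq:entire}
w(x)\sgn x-\kappa\sum_{j=0}^2w_jr_j=wH+\tfrac13w_2\,x\kappa ,
\end{equation}
and the right side is entire of exponential type at most $2\pi$.

We have $\int\kappa=1$, and $\int\kappa r_0=\int\kappa r_2=0$ by oddness. To find $\int\kappa r_1$, put $\varrho=\kappa(r_1-r_2)$. By \eqref{eq:entire}, the function
\[
x(1-x)\mathbf{1}_{(0,1)}(x)-\tfrac12\varrho(x)-\tfrac12\varrho(1-x)
\]
belongs to $\mathcal{B}$. It vanishes at every integer, so its integral is zero. Hence $\int\kappa r_1=1/6$.

\emph{Step 2: The matrix minorant.} Expand $\m{W}(h-x)=\m{W}_0+\m{W}_1x+\m{W}_2x^2$, and set
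\[
\m{Z}=\begin{bmatrix}\alpha&\zeta\\ \zeta&u\alpha(\alpha^2+2)/12\end{bmatrix},\qquad\zeta=\frac{u(2\alpha^2+1)}{6}.
\]
Let $\m{\Omega}(x)=\m{Z}+\sum_jr_j(x)\m{W}_j$. Its entries are
\begin{gather*}
\Omega_{11}=\alpha+r_0,\qquad\Omega_{12}=\zeta+hr_0-r_1,\\
\Omega_{22}=u\Big[\frac{\alpha(\alpha^2+2)}{12}+h^2r_0-\alpha r_1+r_2\Big].
\end{gather*}
With $\m{J}=\diag(1,-1)$, define for $t\neq\pm h$
\begin{align*}
\m{M}(t)={}&\m{W}(t)\mathbf{1}_{(-h,h)}(t)-\tfrac12\kappa(h-t)\m{\Omega}(h-t)\\
&-\tfrac12\kappa(h+t)\m{J}\m{\Omega}(h+t)\m{J}.
\end{align*}
We have $2\cdot\mathbf{1}_{(-h,h)}(t)=\sgn(h-t)+\sgn(h+t)$ and $\m{W}(-t)=\m{J}\m{W}(t)\m{J}$. By \eqref{eq:entire}, $\m{M}$ extends to an entire function of type at most $2\pi$. Since $\m{\Omega}$ is bounded, the entries of $\m{M}$ belong to $\mathcal{B}$.

The two subtracted terms together integrate to the diagonal part of $\m{Z}+\m{W}_1/6$. This is $\diag(\alpha,u\alpha^3/12)=\int_{-h}^h\m{W}$, so $\int\m{M}=\m{0}$. It remains to prove $\m{\Omega}(x)\succeq\m{0}$ for $x\neq0$. The required inequalities then hold for $t\neq\pm h$, and at $t=\pm h$ by continuity.

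\emph{Step 3: Positivity.} By \eqref{eq:polytope}, replacing $r_2$ with $-r_1/3$ can only decrease $\m{\Omega}$. The resulting matrix is affine in $(r_0,r_1)$, which lies in the trapezoid with vertices $(\pm1,0)$ and $(\pm\frac13,\frac13)$. Since $\Omega_{11}>0$, it suffices to check the determinant at these four points.

At $(\pm1,0)$ we have $\Omega_{11}\Omega_{22}=u\alpha m_\pm^2/12$. From $m_+^2-m_-^2=8\alpha^2+4$ and \eqref{eq:u}, we get $\zeta=h(m_+-m_-)/(m_++m_-)$. Thus
\[
\Omega_{12}^2=(\zeta\pm h)^2=\frac{\alpha^2m_\pm^2}{(m_++m_-)^2}=\frac{u\alpha m_\pm^2}{12},
\]
and the determinant is zero.

For the other two vertices, \eqref{eq:u} and $(\alpha^2-1)^2\geq\alpha^2(\alpha^2-4)$ give $2\alpha^2+1\leq6/u\leq2\alpha^2+4$. Hence $u\geq3/(\alpha^2+2)$ and $3/4\leq\zeta\leq1$. At $(\pm\frac13,\frac13)$,
\begin{gather*}
\Omega_{11}\Omega_{22}=\frac{u}{108}(3\alpha\pm1)(3\alpha^3\pm3\alpha^2-6\alpha-4),\\
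|\Omega_{12}|=\big|\zeta-\tfrac13\pm\tfrac\alpha6\big|\leq(\alpha+2\pm2)/6 .
\end{gather*}
It is therefore enough that
\[
(3\alpha\pm1)(3\alpha^3\pm3\alpha^2-6\alpha-4)\geq(\alpha^2+2)(\alpha+2\pm2)^2 .
\]
For the upper and lower signs, the differences of the two sides are
\begin{gather*}
8\alpha^4+4\alpha^3-33\alpha^2-34\alpha-36,\\
\alpha(8\alpha^3-12\alpha^2-17\alpha-6)+4 .
\end{gather*}
The first polynomial and the cubic in the second each have exactly one positive root, by Descartes' rule of signs. At $\alpha=5/2$ they equal $47.75$ and $1.5$. Both are therefore positive for $\alpha\geq5/2$, which completes the proof.

\section{Proof of Lemma \ref{lem:log}}\label{app:log}
We use the classical Mellin diagonalization of the Hilbert transform $\mathcal{H}$, with test functions of the form $|x|^{-1/2}$ as in Hilbert's inequality \cite{HLP52}. Note that $\mathcal{C}_\theta\pm i\mathcal{S}_\theta=e^{\pm i\theta}\mathcal{H}e^{\mp i\theta}$. Hence $\mathcal{C}_\theta$ and $\mathcal{S}_\theta$ are contractions, and they map real functions to real functions.

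First take $\theta(x)=\omega_0\log|x|$, where $\tanh\pi\omega_0=\vartheta$. The map $y\mapsto e^{s/2}[y(e^s),y(-e^s)]^T$ is unitary from $L^2(\mathbb{R})$ onto $L^2(\mathbb{R};\mathbb{C}^2)$. It turns $\mathcal{C}_\theta+i\mathcal{S}_\theta$ into principal-value convolution with
\[
\frac{e^{i\omega_0s}}{2\pi}\begin{bmatrix}1/\sinh(s/2)&1/\cosh(s/2)\\-1/\cosh(s/2)&-1/\sinh(s/2)\end{bmatrix}.
\]
At angular frequency $\omega$, the multiplier of this convolution is
\[
\begin{bmatrix}i\tanh\pi(\omega_0-\omega)&\sech\pi(\omega_0-\omega)\\-\sech\pi(\omega_0-\omega)&-i\tanh\pi(\omega_0-\omega)\end{bmatrix},
\]
which is bounded and continuous.

Fix a real, smooth, compactly supported $\chi$ of unit norm, and put
\[
y_\pm(x)=(\ell|x|)^{-1/2}\chi(\ell^{-1}\log|x|)\,\mathbf{1}_{\{\pm x>0\}}.
\]
As $\ell\to\infty$, the spectra of their images concentrate at $\omega=0$. Since $\sech\pi\omega_0=\sqrt{1-\vartheta^2}$,
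\[
(\mathcal{C}_\theta+i\mathcal{S}_\theta)y_\pm=\pm i\vartheta y_\pm\mp\sqrt{1-\vartheta^2}\,y_\mp+o(1)
\]
in $L^2$. Taking real and imaginary parts gives \eqref{eq:eig} for large $\ell$.

Fix such an $\ell$, and an integer $R$ such that the supports lie in $(-R,R)$. Approximate $\theta$ almost everywhere on $[-R,R)$ by step functions. Multiplication by $e^{\pm i\theta}$ converges strongly by dominated convergence, so \eqref{eq:eig} holds for some step function. Adding multiples of $2\pi$ to its values makes it nondecreasing and does not change the operators. Finally, cut $y_\pm$ off smoothly near the jumps and renormalize. This change can be made arbitrarily small in $L^2$, so the strict inequalities \eqref{eq:eig} persist.

\section{Proof of Lemma \ref{lem:gram}}\label{app:gram}
For $j\neq k$, let $\lambda=\lambda_j-\lambda_k$, and let $s$ and $c$ be the sine and cosine of $\theta(j/m)-\theta(k/m)$. Since $\alpha$ is an integer, the signs in \eqref{eq:nodes} cancel the term $\pi\alpha(j-k)$ of the phase $\pi\alpha\lambda$. Integration by parts gives
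\begin{align*}
\langle e_k,e_j\rangle&=\frac{s}{\pi\lambda},\\
\langle te_k,e_j\rangle&=\frac{ihc}{\pi\lambda}-\frac{is}{2\pi^2\lambda^2},\\
\langle t^2e_k,e_j\rangle&=\frac{h^2s}{\pi\lambda}+\frac{hc}{\pi^2\lambda^2}-\frac{s}{2\pi^3\lambda^3}.
\end{align*}
For $j=k$ the three values are $\alpha$, $0$ and $\alpha^3/12$. By linearity, we may assume that $y$ is smooth and compactly supported in the interior of a single step of $\theta$.

Suppose that $j/m$ lies outside this step. Whenever $y(k/m)\neq0$, the distance $|j-k|$ is at least a fixed multiple of $m$, and $\lambda=j-k+O(1)$. The terms with $\lambda^{-2}$ or $\lambda^{-3}$ contribute $O(1/m)$. Up to $O(1/m)$, the terms with $\lambda^{-1}$ are Riemann sums for $\mathcal{S}_\theta y$, $ih\,\mathcal{C}_\theta y$ and $h^2\mathcal{S}_\theta y$ at $j/m$. Their integrands have derivatives bounded uniformly in $j$. Since $y(j/m)=0$, the claim follows.

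Suppose that $j/m$ lies in the step. Then $\lambda=j-k$, $s=0$, $c=1$ and $(\mathcal{S}_\theta y)(j/m)=0$. The sum
\[
\sum_{k\neq j}\frac{y(k/m)}{\pi(j-k)}=\sum_{l\geq1}\frac{y((j-l)/m)-y((j+l)/m)}{\pi l}
\]
is a Riemann sum for $(\mathcal{H}y)(j/m)=(\mathcal{C}_\theta y)(j/m)$, again with uniformly bounded derivatives. Finally, uniform continuity of $y$ gives
\[
\sum_{k\neq j}\frac{h\,y(k/m)}{\pi^2(j-k)^2}=\frac{\alpha}{6}\,y(j/m)+o(1).
\]
Adding the diagonal terms proves the lemma.

\begin{thebibliography}{99}
\bibitem{SN89} P.~Stoica and A.~Nehorai, ``MUSIC, maximum likelihood, and Cramer--Rao bound,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol.~37, no.~5, pp.~720--741, 1989.
\bibitem{SN90} P.~Stoica and A.~Nehorai, ``Performance study of conditional and unconditional direction-of-arrival estimation,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol.~38, no.~10, pp.~1783--1795, 1990.
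\bibitem{SOVM96} P.~Stoica, B.~Ottersten, M.~Viberg, and R.~L. Moses, ``Maximum likelihood array processing for stochastic coherent sources,'' \emph{IEEE Trans. Signal Process.}, vol.~44, no.~1, pp.~96--105, 1996.
\bibitem{Choi00} Y.-H. Choi, ``Maximum likelihood estimation for angles of arrival of coherent signals using a coherency profile,'' \emph{IEEE Trans. Signal Process.}, vol.~48, no.~9, 2000.
\bibitem{Xie17} W.~Xie, F.~Wen, J.~Liu, and Q.~Wan, ``Source association, DOA, and fading coefficients estimation for multipath signals,'' \emph{IEEE Trans. Signal Process.}, vol.~65, no.~11, 2017.
\bibitem{ZY26} W.~Zheng and Z.~Yang, ``Deterministic Cram\'{e}r--Rao bounds for coherent direction-of-arrival estimation: Rank information versus coherence structure,'' arXiv:2608.22250, 2026.
\bibitem{Vaaler85} J.~D. Vaaler, ``Some extremal functions in Fourier analysis,'' \emph{Bull. Amer. Math. Soc.}, vol.~12, no.~2, pp.~183--216, 1985.
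\bibitem{Moitra15} A.~Moitra, ``Super-resolution, extremal functions and the condition number of Vandermonde matrices,'' in \emph{Proc. ACM STOC}, 2015, pp.~821--830.
\bibitem{FM22} M.~Ferreira Da Costa and U.~Mitra, ``On the stability of super-resolution and a Beurling--Selberg type extremal problem,'' in \emph{Proc. IEEE ISIT}, 2022, pp.~1737--1742.
\bibitem{Hockmann23} M.~Hockmann, ``Analysis of the sparse super resolution limit using the Cram\'{e}r--Rao lower bound,'' arXiv:2311.03178, 2023.
\bibitem{GFL26} J.~Gabet, M.~Ferreira Da Costa, and K.~Lee, ``Spectral conditioning of weighted multivariate Vandermonde operators via radial Beurling--Selberg approximation,'' arXiv:2611.18900, 2026.
\bibitem{MV74} H.~L. Montgomery and R.~C. Vaughan, ``Hilbert's inequality,'' \emph{J. London Math. Soc. (2)}, vol.~8, pp.~73--82, 1974.
\bibitem{LC93} J.~Li and R.~T. Compton, Jr., ``Maximum likelihood angle estimation for signals with known waveforms,'' \emph{IEEE Trans. Signal Process.}, vol.~41, no.~9, 1993.
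\bibitem{Littmann06} F.~Littmann, ``Entire majorants via Euler--Maclaurin summation,'' \emph{Trans. Amer. Math. Soc.}, vol.~358, no.~7, 2006.
\bibitem{HLP52} G.~H. Hardy, J.~E. Littlewood, and G.~P\'{o}lya, \emph{Inequalities}, 2nd~ed. Cambridge Univ. Press, 1952, ch.~IX.
\end{thebibliography}

\end{document}
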